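# How Long Is a Harmonic Potential Field Trajectory? A Łojasiewicz-Type Bound without Analyticity in Three Dimensions and Its Failure in Four

Claude

*Autonomous unpublished manuscript*

*Abstract*: This paper studies the distance a robot travels when it follows a harmonic potential field (HPF). The main result is an integrated Kurdyka–Łojasiewicz inequality in dimension at most three. It holds for solutions of linear second-order elliptic equations with smooth coefficients and no zeroth-order term. Its constant depends only on the equation and on a doubling index $N$, and is $O(N^5)$ for Laplace's equation. Gradient trajectories that stay in a compact set therefore have finite length and converge, with no analyticity or Morse assumption. Uniformity and convergence both fail from dimension four on.

The inequality is applied to the Dirichlet HPF in uniformly Lipschitz workspaces of bounded clearance, with the target away from the walls. Suppose the shortest path has length at most $\ell$, where $\ell\ge1$. In the plane the HPF path has length $O(\ell)$. In space its length is at most a constant times the free volume within distance $O(\ell)$ of the target, hence $O(\ell^3)$. An example attains this volume bound with a path of length of order $\ell^2$. In dimension four or more there is no bound in terms of $\ell$ and the workspace constants. The upper bounds hold for any robot that moves only within a fixed acute angle of the guidance field.

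Keywords: Harmonic potential, Motion planning, Path length, Łojasiewicz inequality, Mobile robots

**List of symbols**

| | |
|---|---|
| $\Omega,\ \Gamma$ | workspace and its boundary |
| $x_S,\ x_T$ | start and target |
| $d(x)$ | clearance, the distance from $x$ to $\Gamma$ |
| $\ell$ | upper bound on the shortest path length, $\ell\ge 1$ |
| $M$ | workspace constant |
| $G$ | Green function of $\Omega$ with pole $x_T$ |
| $\alpha$ | alignment constant of the robot |
| $h,\ w,\ H$ | a solution, the norm of its gradient, its Hessian |
| $N$ | doubling index of $w$ |
| $\mathcal T(h,U)$ | talweg integral of $h$ on $U$ |
| $B(x,r),\ B_r$ | Euclidean balls centered at $x$ and at the origin |
| $\lvert E\rvert$ | measure of the set $E$ |

## 1. Introduction

An HPF planner guides a robot along the gradient of a solution of Laplace's equation [2]. In [1] Masoud proposed to pass the properties of these trajectories to a nonholonomic robot by aligning its velocity with the gradient. Speed and low energy consumption are among his aims, and he points to extensions to three and more dimensions. Convergence to the target serves these aims only if the path is not too long. In [3] the approach is extended to the equation $\nabla\cdot(\gamma\nabla V)=0$. In [4] a three-dimensional HPF is flown on a quadrotor, and its paths are found to be longer than those of Dijkstra guidance. No worst-case bound is given there.

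For simply connected planar workspaces the Gehring–Hayman theorem [5] makes the Dirichlet HPF path a constant-factor approximation of the shortest one. That setting has no critical points. Obstacles create them, and in space they can form curves. Near such a curve the gradient can be arbitrarily small, so a trajectory may travel far while the potential hardly changes.

In [6] Łojasiewicz proved that bounded gradient trajectories of an analytic function have finite length. In [7] this is extended to definable functions. In [8] trajectories are compared with talwegs (valley lines), which gives uniform bounds for polynomials of a given degree and for definable families. In [9] the Kurdyka–Łojasiewicz inequality is characterized through talwegs. These bounds do not cover the infinite-dimensional family of potentials that arises when obstacles vary. They do not cover a smooth, nonanalytic $\gamma$ either, and for general smooth functions convergence is false [10].

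In [11] the gradient flow of a single harmonic function in $\mathbb R^3$ is studied near a critical point. In [12] a Łojasiewicz theorem is proved for the nonanalytic arrival time of mean curvature flow. In [13] an effective gradient inequality is stated for solutions of bounded frequency, as a tool for studying nodal sets. The classical power form of the inequality cannot give the result sought here, since critical values may accumulate (Section 7.3).

The work closest in technique is that of Shen and Zhuge [14]; see also [15]. They bound the critical set of a harmonic function by proving that $\Delta\log|\nabla h|$ has finite mass, using polynomial approximation and Bézout's inequality. Steps 2 and 3 of Section 5 adapt their argument to smooth coefficients. The use of polynomial approximation to study near-critical values goes back to Yomdin [16]. The new part is Steps 4 and 5, which turn the mass bound into a bound on length. The mass bound of [14] holds in every dimension. The length bound holds only up to dimension three.

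Section 5 proves the main inequality. Section 6 derives the planning bounds. Section 7 gives the examples that limit them.

## 2. HPF Planners: A Background

The Dirichlet HPF holds the walls at a constant potential and places a sink at the target. Up to sign it is the Green function

$$-\Delta G=\delta_{x_T}\ \text{ in }\Omega,\qquad G=0\ \text{ on }\Gamma. \tag{1}$$

The guidance trajectories solve $\dot x=\nabla G(x)$. Since $G$ increases along them, they avoid $\Gamma$.

In a bounded Lipschitz domain almost every start reaches $x_T$. Indeed, the points of $\{G\ge\delta\}$ that never reach $x_T$ form a forward-invariant set of finite volume, and the flow preserves volume. By Poincaré recurrence almost all of them are recurrent, hence critical. The critical set has measure zero.

## 3. The Robot Model

Fix $0<\alpha\le1$. A locally absolutely continuous motion $x(t)$ is called **$\alpha$-aligned** with a smooth function $h$ if, for almost every $t$, either $\dot x=0$ or

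$$\nabla h(x)\ne0\quad\text{and}\quad \dot x\cdot\nabla h(x)\ge\alpha\,|\dot x|\,|\nabla h(x)|. \tag{2}$$

Gradient trajectories are 1-aligned. The kinematic controller of [1] gives a wheeled robot the tangential speed $K_1|\nabla G|\cos\Delta\theta$, where $\Delta\theta$ is the heading error. If this speed is set to zero whenever $|\cos\Delta\theta|<\alpha$, the resulting motion is $\alpha$-aligned. This remains true for any steering law, any gains and any sign-preserving limit on the speed.

For a $\sigma$-compact set $U$, define the **talweg integral**

$$\mathcal T(h,U)=\int_{\mathbb R}\sigma_U(v)\,dv,\qquad \sigma_U(v)=\sup\Big\{\frac1{|\nabla h(x)|}:x\in U,\ h(x)=v\Big\}, \tag{3}$$

with $\sup\emptyset=0$. It is subadditive in $U$ and is unchanged when $h$ is multiplied by a nonzero constant. Its finiteness is an integrated Kurdyka–Łojasiewicz inequality. The following comparison is standard [8,9].

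**Proposition-1:** The part of an $\alpha$-aligned motion that lies in $U$ has length at most $\mathcal T(h,U)/\alpha$.

**Proof:** The function $v(t)=h(x(t))$ is nondecreasing and locally absolutely continuous. When $x(t)\in U$ and $\dot x\neq0$, (2) gives $\alpha|\dot x|\le\sigma_U(v)\dot v$. Integrate and change variables. ∎

## 4. Problem Statement

Let $M\ge2$. A bounded domain $\Omega\subset\mathbb R^n$ with target $x_T$ is called **$M$-cluttered** if:

1. For each $p\in\Gamma$ there are orthonormal coordinates in which $\Omega\cap B(p,1/M)$ is the part of that ball above the graph of an $M$-Lipschitz function.
2. $d(x)\le M$ throughout $\Omega$, and $d(x_T)\ge1/M$.

The diameter of $\Omega$, its topology and the number of obstacles are unrestricted.

Two things are required. The first is a local bound on $\mathcal T$ that makes no assumption on the critical points. The second is a bound on the length of an aligned motion in terms of $n$, $M$, $\alpha$ and $\ell$ alone.

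## 5. The Suggested Estimate

Let $g$ be a smooth Riemannian metric and $b$ a smooth vector field on $\overline B_{100}\subset\mathbb R^n$. Consider

$$\Delta_g h+\langle b,\nabla h\rangle=0. \tag{4}$$

Every uniformly elliptic equation $a^{ij}\partial_{ij}h+b^i\partial_ih=0$ with smooth coefficients has this form. In this section gradients, Hessians, Laplacians and volumes refer to $g$, while balls are Euclidean. Put $w=|\nabla h|$.

**Proposition-2 (main result):** Let $n\le3$ and $N\ge1$. Let $h$ be a nonconstant solution of (4) in $B_{100}$ with

$$\sup_{B_{100}}w\le e^N\sup_{B_1}w .$$

Then $\mathcal T(h,\overline B_1)\le K$, where $K$ depends only on $N$, $g$ and $b$. For Laplace's equation one may take $K=CN^5$ with an absolute constant $C$.

The idea is that in three dimensions the Dirichlet energy of $\log w$ has the units of length. A piece of valley of length $r$, on whose floor $w\approx\varepsilon$, costs energy of order $r$. This controls each depth $\varepsilon$ separately, but there are infinitely many depths. A cutoff in the variable $h$ selects the levels on which $w$ gets no smaller. On those levels the energy is controlled by the mass of $\Delta\log w$ at the same depth, and these masses can be summed.

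**Proof:** By adding dummy variables we may take $n=3$. Multiply $g$ by a constant so that the Euclidean gradient of $h$ has norm at most $w$. Normalize $h(0)=0$ and $\sup_{B_{100}}w=1$. Constants $c,C$ depend only on $g$ and $b$. For $k\ge0$ put

$$\varepsilon_k=2^{-k},\qquad S_k=\{x\in B_4:w\le6\varepsilon_k\},\qquad \mu_k=|S_k|.$$

### Step 1: Three standard facts

*Doubling.* Let $f$ be a solution with $\sup_{B_{100}}|f|\le D_0\sup_{B_2}|f|$. The doubling theorem [17], with the usual chain of three-ball inequalities, gives $\sup_{B(x,2r)}|f|\le D_1\sup_{B(x,r)}|f|$ for $x\in B_{10}$ and $r\le20$. Here $D_1$ depends only on $D_0,g,b$. Apply this to $f=h-h(x)$ and use interior gradient estimates. We obtain

$$\sup_{B(x,2r)}w\le D\sup_{B(x,r)}w\qquad(x\in B_{10},\ r\le10), \tag{5}$$

with $D=D(N,g,b)$. For Laplace's equation, log-convexity of the means of $w^2$ gives $D\le e^{CN}$.

*Sublevel sets.* Let $Q$ be a cube in $[-4,4]^3$, and divide it into $q^3$ equal subcubes. By (5) and interior estimates, $q$ and $\theta\in(0,1)$ can be chosen, depending only on $D,g,b$, so that two things hold. The supremum of $w$ on each subcube is at least $\theta\sup_Qw$. On the subcube containing a maximum point, $w\ge\theta\sup_Qw$ everywhere. Iteration gives

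$$|\{x\in B_4:w<\theta^je^{-N}\}|\le C(1-q^{-3})^j.$$

Hence

$$\mu_k\le C_N2^{-\beta k} \tag{6}$$

for some $C_N$ and $\beta>0$ depending on $N,g,b$. For Laplace's equation, $\mu_k\le C2^{-ck/N}$ [14, Lemma 3.1].

*Approximation.* There are nondecreasing positive integers $m_k$, and polynomials $P_k,Q_k$ of degree at most $m_k$, such that

$$\|h-P_k\|_{C^2(B_4)}\le\varepsilon_k,\qquad \sup_{B_4}|w^2-Q_k|\le\varepsilon_k^2. \tag{7}$$

Every derivative of $h$ is bounded on $B_5$ in terms of $g$ and $b$. Jackson's theorem [18] therefore allows $m_k\le C_\delta2^{\delta k}$ for every $\delta>0$. For Laplace's equation, Taylor polynomials allow $m_k\le C(k+1)$.

### Step 2: Integrals of the Hessian

Order the eigenvalues of $H$ so that $|\lambda_1|\ge|\lambda_2|\ge|\lambda_3|$. We claim that

$$\int_{S_k}|\lambda_1\cdots\lambda_j|\le Cm_k^j\varepsilon_k^j\qquad(j=1,2,3). \tag{8}$$

Take a $j\times j$ minor of the coordinate Hessian of $P_k$. After the other $3-j$ variables are frozen, it is the Jacobian of a polynomial map $\mathbb R^j\to\mathbb R^j$ whose components are first derivatives of $P_k$. On $S_k$ this map takes values in a ball of radius $7\varepsilon_k$. By Bézout's inequality each value has at most $m_k^j$ nondegenerate preimages. The area formula bounds the integral over $S_k$ of the absolute value of the minor by $Cm_k^j\varepsilon_k^j$.

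The same bound follows for $\sigma_1\cdots\sigma_j$, where $\sigma_1\ge\sigma_2\ge\sigma_3$ are the singular values of that Hessian. On $S_k$ we have $|\lambda_i|\le C(\sigma_i+\varepsilon_k)$. Expanding the product proves (8).

By (4), $\tau=\operatorname{tr}H$ satisfies $|\tau|\le Cw$. Thus $|\lambda_1|\le2|\lambda_2|+Cw$, and (8) gives

$$\int_{S_k}|H|^2\le Cm_k^2\varepsilon_k^2. \tag{9}$$

### Step 3: The mass of $\Delta\log w$

By (6), the set $\{w=0\}\cap B_4$ is null. Off this set put $u=\log w$ and $\Lambda=\Delta u$. Bochner's formula and (4) give

$$\Lambda=\frac{|H|^2}{w^2}-2|\nabla u|^2+O\Big(1+\frac{|H|}w\Big). \tag{10}$$

We have $|\nabla u|\le|\lambda_1|/w$, and

$$|H|^2-2\lambda_1^2=\tau^2-2\tau\lambda_1-2\lambda_2\lambda_3,\qquad |\lambda_2\lambda_3|\le|\lambda_1\lambda_2\lambda_3|^{2/3}.$$

The negative part of $\Lambda$ therefore satisfies

$$\Lambda^-\le C\Big(\frac{|\lambda_1\lambda_2\lambda_3|^{2/3}}{w^2}+\frac{|H|}w+1\Big).$$

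Integrate over each band $\varepsilon_{k+1}<w\le\varepsilon_k$, and use Hölder's inequality with (8) and (9). This gives

$$\int_{B_4}\Lambda^-\le C\,\Xi,\qquad \Xi=\sum_{k\ge0}m_k^2\mu_k^{1/3}.$$

The series converges by Step 1. Also $1+\int_{B_4}|u|\le C\sum_k\mu_k\le C\,\Xi$.

For $0<\delta\le1$, the smooth function $u_\delta=\frac12\log(w^2+\delta^2)$ is a convex function of $u$. Hence $\Delta u_\delta\ge w^2\Lambda/(w^2+\delta^2)$ almost everywhere. Let $\phi$ be a smooth cutoff supported in $B_4$, with $0\le\phi\le1$ and $\phi=1$ on $B_3$. Then

$$\int\phi\,\frac{w^2\Lambda^+}{w^2+\delta^2}\le\int_{B_4}\Lambda^-+\int u_\delta\,\Delta\phi\le C\,\Xi.$$

Letting $\delta\to0$, we obtain

$$\int_{B_3}|\Lambda|\le C\,\Xi. \tag{11}$$

### Step 4: The energy cost of a set of levels

There is a constant $\Theta=\Theta(N,g,b)\ge1$ with the following property. If $x\in\overline B_2$, $r\le1$, $w(x)\le2\varepsilon$ and $\max_{\overline B(x,r)}w=3\varepsilon$, then

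$$r\le\Theta\,\varepsilon^{-2}\int_{B(x,r)}|H|^2. \tag{12}$$

Indeed, $|\nabla w|\le|H|$, so $|H|\ge c\varepsilon/r$ at some point of the closed ball. By (5) and interior estimates, $|\nabla H|\le CD\varepsilon/r^2$ on the ball. Thus $|H|\ge c\varepsilon/(2r)$ on a subset of volume at least $c'D^{-3}r^3$. This proves (12).

For Laplace's equation one may take $\Theta=CN$. To see this, expand

$$F(y)=\nabla h(x+ry)-\nabla h(x)=\sum_{l\ge1}F_l(y)$$

in homogeneous harmonic polynomials. Let $a_l$ be the root mean square of $|F_l|$ on the unit sphere, so that $|F_l|\le\sqrt{2l+1}\,a_l$ on $\overline B_1$. By (5), $a_l\le2^{-l}e^{CN}\varepsilon$. The terms with $l>C'N$ thus contribute at most $\varepsilon/2$ on $\overline B_1$, whereas $\max_{\overline B_1}|F|\ge\varepsilon$. The Cauchy–Schwarz inequality gives

$$\frac{\varepsilon^2}{4}\le3C'N\sum_l l\,a_l^2=\frac{3C'N}{4\pi r}\int_{B(x,r)}|H|^2.$$

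Now let $R\le2$ and $0<s\le1$. Let $J\subset\mathbb R$ be measurable, and suppose each $v\in J$ equals $h(x_v)$ for some $x_v\in\overline B_R$ with $w(x_v)\le2\varepsilon$. Put

$$U=\{y\in B_{R+s}:w(y)\le3\varepsilon,\ \operatorname{dist}(h(y),J)\le3\varepsilon s\}.$$

We claim that

$$\frac{|J|}{\varepsilon}\le C\,\Theta\,\varepsilon^{-2}\int_U|H|^2+Cs^{-2}|U|. \tag{13}$$

Let $r_v$ be the largest $r\le s$ such that $w\le3\varepsilon$ on $B(x_v,r)$. The ball $B(x_v,r_v)$ lies in $U$, and $h$ maps it into $[v-3\varepsilon r_v,v+3\varepsilon r_v]$. By Vitali's lemma, a countable disjoint subfamily of these intervals satisfies $|J|\le30\varepsilon\sum r_v$. The corresponding balls are disjoint, because their images are. If $r_v<s$, bound $r_v$ by (12). If $r_v=s$, use $r_v\le Cs^{-2}|B(x_v,r_v)|$. Summing proves (13).

### Step 5: Summing over the depths

Put $R_k=2-1/(k+1)$ and

$$Z_k=\{x\in\overline B_{R_k}:Q_k(x)\le2\varepsilon_k^2\},\qquad E_k=h(Z_k),\qquad I_k=E_k\setminus E_{k+1}.$$

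By (7), $Z_k$ contains $\overline B_{R_k}\cap\{w\le\varepsilon_k\}$, and $w\le2\varepsilon_k$ on $Z_k$. Milnor's bound [19] shows that $Z_k$ has at most $Cm_k^3$ components. Hence $I_k$ is a union of at most $Cm_{k+1}^3$ intervals. Moreover,

$$y\in\overline B_{R_{k+1}},\ h(y)\in I_k\quad\Longrightarrow\quad w(y)>\varepsilon_k/2. \tag{14}$$

We have $h(\overline B_1)\subset E_0$. A value that is not a critical value of $h$ on $\overline B_2$ belongs to only finitely many $E_k$. By Sard's theorem, almost every value in $h(\overline B_1)$ therefore lies in some $I_k$. So (14) gives

$$\mathcal T(h,\overline B_1)\le2\sum_{k\ge0}\frac{|I_k|}{\varepsilon_k}. \tag{15}$$

A first bound on the terms follows from (13), with $J=I_k$ and $s=1$, together with (9):

$$|I_k|/\varepsilon_k\le C\,\Theta\,m_k^2. \tag{16}$$

For a summable bound, write $\varepsilon=\varepsilon_k$ and choose

$$s=\tfrac12(k+2)^{-2}m_{k+1}^{-3},\qquad J=\{v:\operatorname{dist}(v,\mathbb R\setminus I_k)\ge4\varepsilon s\}.$$

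Then $R_k+2s\le R_{k+1}$. The bound on the number of intervals gives

$$|I_k\setminus J|\le C\varepsilon(k+2)^{-2}. \tag{17}$$

Let $\psi$ be a cutoff with values in $[0,1]$, equal to 1 on $B_{R_k+s}$ and to 0 outside $B_{R_k+2s}$, with $|\nabla\psi|\le C/s$. Define

$$\eta=\psi\cdot\min\Big\{1,\frac{\operatorname{dist}(h,\mathbb R\setminus I_k)}{\varepsilon s}\Big\}.$$

This Lipschitz function has three properties:

- $\eta=1$ on the set $U$ of (13), taken with $R=R_k$.
- $w>\varepsilon/2$ wherever $\eta\ne0$, by (14).
- $|\nabla\eta|\le C/s$ on $S_k$, since $|\nabla h|\le6\varepsilon$ there.

Put $f=\log^+(6\varepsilon/w)$. On the support of $\eta$, the function $u$ is smooth and $0\le f\le\log12$. Integration by parts gives

$$\int\eta^2f\Lambda=\int_{\{w<6\varepsilon\}}\eta^2|\nabla u|^2-2\int\eta f\,\langle\nabla\eta,\nabla u\rangle.$$

Let $W_k=\{y\in B_2:\varepsilon/2<w<6\varepsilon\}$. Absorbing the last term by Young's inequality, we get

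$$\int_U|\nabla u|^2\le C\int_{W_k}|\Lambda|+Cs^{-2}\mu_k.$$

We have $U\subset W_k$. On $U$, (10) gives

$$\varepsilon^{-2}|H|^2\le9|H|^2/w^2\le C(|\Lambda|+|\nabla u|^2+1).$$

Substituting in (13) and adding (17) yields

$$\frac{|I_k|}{\varepsilon_k}\le C\,\Theta\Big(\int_{W_k}|\Lambda|+(k+2)^4m_{k+1}^6\mu_k+(k+2)^{-2}\Big). \tag{18}$$

Each point lies in at most four of the sets $W_k$. Use (16) for $k\le k_0$, and use (18) and (11) for $k>k_0$. Then (15) becomes

$$\mathcal T(h,\overline B_1)\le C\,\Theta\Big(\sum_{k\le k_0}m_k^2+\Xi+\sum_{k>k_0}(k+2)^4m_{k+1}^6\mu_k\Big). \tag{19}$$

Since $\mu_k$ decays exponentially and $m_k$ grows subexponentially, the right side with $k_0=0$ is bounded in terms of $N,g,b$.

For Laplace's equation, $\Theta\le CN$ and $\Xi\le CN^3$. Take $k_0=\lceil C''N\log(2N)\rceil$ with $C''$ large. The last sum is then bounded by a constant, and the total is at most $CN^4\log^3(2N)\le C'N^5$. ∎

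**Proposition-3:** Let $h$ be a nonconstant solution of (4) on a connected smooth Riemannian manifold of dimension at most three. Every $\alpha$-aligned motion that stays in a compact set has finite length and converges. In particular, this holds for gradient trajectories of solutions of $\nabla\cdot(\gamma\nabla h)=0$ with $\gamma$ smooth and positive.

**Proof:** By unique continuation, $w$ does not vanish identically on any ball. After rescaling, Proposition-2 thus applies on a small coordinate ball about each point. Cover the compact set by finitely many such balls and use Proposition-1. ∎

## 6. Performance Analysis

In this section $\Omega$ is $M$-cluttered, and constants depend only on $n$, $M$ and $\alpha$. Motions are aligned with $G$ and take place in $\Omega\setminus\{x_T\}$. Fix a sufficiently small $r_0\le1/(100M)$ and put $\rho=r_0/200$.

### 6.1 Behavior of the field

**Near the target.** On $B(x_T,4r_0)$, $G$ differs from the fundamental solution by a harmonic function that is bounded by $C$ together with its gradient. This follows by comparison with the Green functions of $B(x_T,1/M)$ and of the exterior of an obstacle ball of radius $c$ within distance $M+1$ of $x_T$.

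Consequently $G\ge c$ and $|\nabla\log G|\ge c$ on $B(x_T,4r_0)\setminus\{x_T\}$. By the maximum principle, $G\le C$ outside $B(x_T,\rho/2)$.

**Near a wall.** For $p\in\Gamma$, let $A_p$ be the supremum of $G$ on $\Omega\cap B(p,4r_0)$. On that set,

$$G\ge c\,d^{\kappa}A_p,\qquad |\nabla G|\ge c\,G/d, \tag{20}$$

where $\kappa=\kappa(n,M)\ge1$. These are standard estimates for a positive harmonic function vanishing on a Lipschitz graph [20, Chapter 11]. The first follows from the Carleson estimate and Harnack chains. The second is Caffarelli's lower bound on the derivative transverse to the graph. Together they give

$$\big|\nabla(G/A_p)^{1/\kappa}\big|\ge c. \tag{21}$$

**In the core.** Suppose $R=\min(d(x),|x-x_T|)\ge r_0$. Then

$$\sup_{B(x,\rho)}|\nabla G|\ge cG(x),\qquad \sup_{B(x,100\rho)}|\nabla G|\le CG(x),\qquad \max_{\overline B(x,\rho)}G\ge(1+c)G(x). \tag{22}$$

To see this, note that $R\le M$ and that $\overline B(x,R)$ touches $\Gamma$ or $x_T$. Let $y$ lie on the radius to a touching point, at distance $r_0/2$ from that point. The two preceding cases and Harnack's inequality give $|\nabla G(y)|\ge cG(x)$. The functions $G(x+R\,\cdot)/G(x)$ thus lie in a compact family of positive harmonic functions on the unit ball, and this family contains no constant. This proves (22).

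For $n=2$, each member of the family has isolated critical points. It therefore has a critical-point-free closed annulus about the origin inside $B_{\rho/M}$. Compactness then shows that every path from $x$ to $\partial B(x,\rho)$ satisfies

$$\int|\nabla G|\,ds\ge cG(x). \tag{23}$$

**Decay.** Extend $G$ by zero. It is then subharmonic away from $x_T$. For $x\in\Omega$, a fixed fraction of $B(x,M+1)$ lies outside $\Omega$. By the mean value inequality, $\sup_{|x-x_T|\ge t}G$ falls by a fixed factor when $t$ increases by $M+1$. Hence

$$G(x)\le Ce^{-c|x-x_T|}\qquad(|x-x_T|\ge r_0). \tag{24}$$

**Size at the start.** Put $A(x)=G(x)$ if $d(x)\ge r_0$. Otherwise put $A(x)=A_p$, with $p$ a nearest boundary point.

Outside $B(x_T,r_0)$, the values of $A$ at two points within distance $r_0/2$ are comparable. If both have clearance at least $r_0$, this is Harnack's inequality. If exactly one does, it follows from (20). If neither does, apply (20) at a point of clearance at least $c$ common to the two boundary balls.

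Sample a nearly shortest path from $x_S$ until it meets $\overline B(x_T,r_0)$. This gives

$$A(x_S)\ge e^{-C\ell}. \tag{25}$$

### 6.2 Length of an aligned motion

**Proposition-4:** Let $\Omega$ be $M$-cluttered. Suppose the distance from $x_S$ to $x_T$ within $\Omega$ is at most $\ell$, where $\ell\ge1$. The length $L$ of every $\alpha$-aligned motion from $x_S$ satisfies

$$L\le C\ell\quad(n=2),\qquad\qquad L\le C\,|\Omega\cap B(x_T,C\ell)|\le C'\ell^3\quad(n=3).$$

The constants depend only on $M$ and $\alpha$.

**Proof:** We first show that, for every $x\in\Omega$,

$$\mathcal T\big(G,\ \Omega\cap\overline B(x,\rho)\setminus\{x_T\}\big)\le C. \tag{26}$$

In the core this is Proposition-2, whose hypothesis follows from (22).

Elsewhere we use the following observation. If $\Psi$ is monotone and $C^1$, and $|\Psi(G)|\le C$ and $|\nabla\Psi(G)|\ge c$ on a set $U$, then $\sigma_U\le|\Psi'|/c$ on $G(U)$. Hence $\mathcal T(G,U)\le2C/c$. Near a wall take $\Psi(G)=(G/A_p)^{1/\kappa}$ and use (21). Near the target take $\Psi(G)=e^{-2\pi G}$ for $n=2$, and $\Psi(G)=1/G$ for $n=3$. This proves (26).

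Suppose $d(x_S)<r_0$, and let $p$ be the boundary point defining $A(x_S)$. By (21), the motion has length at most $C$ until it leaves $B(p,4r_0)$. If it leaves, it has traveled at least $3r_0$, so $G\ge cA_p$ from then on. In all cases, (25) shows that

$$G\ge e^{-C\ell} \tag{27}$$

along the motion, apart from an initial arc of length at most $C$.

Let $n=3$. By (24) and (27), the remaining motion lies in $\Omega\cap B(x_T,C\ell)$. Choose a maximal $\rho$-separated subset of this region. The balls of radius $\rho/2$ about its points are disjoint, and each contains free volume at least $c$. The balls of radius $\rho$ cover the region. Apply (26) and Proposition-1 to each of them and sum.

Let $n=2$. Divide the remaining motion into legs, each ending when it first reaches distance $\rho$ from its own starting point. By (26), each leg has length at most $C$.

Every completed leg increases $\log G$ by at least $c$. This follows from (23) if the leg starts in the core, and from $|\nabla\log G|\ge c$ otherwise. One endpoint of a completed leg lies outside $B(x_T,\rho/2)$, so $G\le C$ at its start. By (27) there are at most $C\ell$ completed legs. ∎

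### 6.3 A planner with look-ahead

Section 7 shows that the linear bound fails above the plane. It can be recovered from the same potential by replacing the gradient with a finite search. From $x_j$, go straight to $x_T$ if $|x_j-x_T|\le d(x_j)/2$. Otherwise go straight to a maximum point $x_{j+1}$ of $G$ on $\overline B(x_j,d(x_j)/2)$.

**Proposition-5:** Let $\Omega$ be $M$-cluttered, in any dimension $n\ge2$. Let $d(x_S)\ge1/M$, and let $\ell$ be as in Proposition-4. This rule reaches $x_T$ along a collision-free polygon with at most $C\ell$ sides, each of length at most $M/2$.

**Proof:** At each nonfinal step $|x_j-x_T|>r_0$, so $G(x_j)\le C$. We also have $G(x_{j+1})\ge(1+c)G(x_j)$. In the core this follows from (22). Near a wall it follows from (20) and the harmonic gradient estimate

$$\max_{\overline B(x,s)}G-G(x)\ge s|\nabla G(x)|/n.$$

Since $G(x_S)\ge e^{-C\ell}$ by (25), there are at most $C\ell$ steps. ∎

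## 7. Examples

### 7.1 The volume bound is attained (three dimensions)

**Proposition-6:** There is an absolute $M$ such that, for every $R\ge100$, some $M$-cluttered $\Omega\subset\mathbb R^3$ has the following properties. Its volume is at most $32\pi R^2$. It contains a start whose shortest path has length at most $2R+6$. The HPF trajectory from that start reaches the target and has length at least $R^2/3$.

**Proof:** The workspace is a room with a low spiral wall. Label the punctured horizontal plane by $(\theta,\xi)\in\mathbb R\times[0,2\pi)$, where $\theta$ is the polar angle and the radius is $r=Re^{(\theta+\xi)/R}$. Obtain $\Omega$ from the slab $|z|<4$ by removing the closures of

$$O_1=\{\theta\ge0,\ \pi/2\le\xi\le3\pi/2,\ |z|\le r/R\},\qquad O_2=\{\theta\ge R/2\}.$$

The target is the origin. In $\Omega$ we have $r<2R$, which gives the volume bound. It also shows that $O_1$ reaches only to height less than 2 within the room.

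Near the walls, use the local coordinates $R\theta$, $\xi$ and either $z$ or $Rz/r$. These charts and their inverses have first and second derivatives bounded independently of $R$. In them the boundary consists of coordinate faces whose distinct corners are separated by a fixed distance. Near each corner, after reflections, the free space is preserved by translations in the positive octant. It is therefore a Lipschitz epigraph with a uniform constant. The clearance is at most 4. Thus $\Omega$ is $M$-cluttered with $M$ absolute.

Next we use the classical comparison for starlike domains, with a rotation added. Let $\Phi_t$ be dilation by $e^t$ composed with rotation by $Rt$ about the vertical axis. It increases $\theta$ and preserves $\xi$ and $z/r$. For $t\ge0$ it maps the complement of $\Omega$ into itself, so $\Phi_t^{-1}\Omega\subset\Omega$. Monotonicity of Green functions gives

$$e^tG(\Phi_tx)\le G(x).$$

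Differentiating at $t=0$, we find $\frac{d}{dt}G(\Phi_tx)|_{t=0}\le-G(x)<0$. Thus $G$ has no critical points, and every trajectory reaches the target.

Start at $\theta=R/2-1$, $\xi=0$, $z=0$. A path that rises to height 3, moves radially to the axis and descends has length at most $2R+6$.

By symmetry the HPF trajectory stays in the plane $z=0$. Continue $\theta$ and $\xi$ continuously along it. The wall confines it to $|\xi|<\pi/2$ until $\theta$ has decreased to $2\pi$. Since $r\ge R$ on this portion, its length is at least $R(R/2-1-2\pi)\ge R^2/3$. ∎

For cluttered workspaces contained in a slab of fixed height, with that height and $M$ large enough, Propositions 4 and 6 show that the worst-case length has exact order $\ell^2$.

### 7.2 No bound exists (four or more dimensions)

**Proposition-7:** For each $n\ge4$ there are constants $M$ and $\ell$ with the following property. For every $L$, some smooth $M$-cluttered $\Omega\subset\mathbb R^n$ of inner diameter at most $\ell$ has a set of starts of positive measure whose HPF trajectories reach the target and are longer than $L$.

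**Proof:** Write points as $(y,z)\in\mathbb R^{n-1}\times\mathbb R$. Let $\Omega_0$ be $B_{10}$ with the closed unit neighborhood of $\{|y|=5,\ z=0\}$ removed. Put the target at the origin.

The boundary is analytic, so the Green function $G_0$ extends harmonically across it. By Hopf's lemma its gradient does not vanish there. By symmetry, $G_0$ is even in $z$ and $G_0(y,0)=f(|y|)$. The function $f$ is positive on $(6,10)$ and zero at both ends. Choose $6<r_1<r_2<10$ with $f'(r_1)>0>f'(r_2)$.

Since $n-2\ge2$, an open hemisphere of $S^{n-2}$ contains a smooth embedded arc longer than $L$. Extend the arc slightly, and extend its arclength parameter to a tubular neighborhood by nearest-point projection. Then extend this to a smooth even function on the sphere. The arc is a gradient trajectory of that function.

A sufficiently close $C^2$ approximation by an even polynomial still has a trajectory longer than $L$. Multiplying its terms by powers of $|y|^2$, we may take it to be a homogeneous polynomial $p$ of some degree $m$. Its harmonic extension

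$$\tilde p(y,z)=\sum_{j\ge0}\frac{(-1)^jz^{2j}}{(2j)!}\Delta^jp(y)$$

is a polynomial that is even in $z$.

For small $\epsilon>0$, the function $G_\epsilon=G_0+\epsilon\tilde p$ is the Green function of the domain $\Omega_\epsilon$ bounded by its zero set near $\partial\Omega_0$. These boundaries converge smoothly to $\partial\Omega_0$. Thus $M$ and $\ell$ can be fixed independently of $p$, provided $\epsilon$ is chosen small enough after $p$.

For small $\epsilon$, the shell $\{z=0,\ r_1\le|y|\le r_2\}$ is forward invariant under $\nabla G_\epsilon$. Writing $y=r\omega$ with $|\omega|=1$, the angular motion in the shell is

$$\dot\omega=\epsilon\,r^{m-2}\,\nabla_{S^{n-2}}p(\omega).$$

This is the gradient flow of $p$, with time rescaled by a factor bounded above and below. Some trajectory of $G_\epsilon$ therefore travels farther than $6L$ in finite time. The same holds for all nearby starts, and almost all of them reach the target by Section 2. ∎

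The uniformity in Proposition-2 fails for the same reason. Take a polynomial $p(y_1,y_2)$ with a long gradient trajectory in the unit disc, and extend it evenly and harmonically in $y_3$. The functions $y_3^2-y_4^2+\epsilon\tilde p$ retain that trajectory and have bounded doubling index for small $\epsilon$.

### 7.3 Convergence fails for smooth coefficients (four or more dimensions)

**Proposition-8:** For every $n\ge4$ there are a smooth $\gamma>0$ on $\mathbb R^n$ and a solution of $\nabla\cdot(\gamma\nabla h)=0$ with a bounded gradient trajectory that does not converge.

**Proof:** It suffices to treat $n=4$, with coordinates $(y,t,z)\in\mathbb R^2\times\mathbb R\times\mathbb R$. Take $f\in C_c^\infty(\mathbb R^2)$ with a bounded nonconvergent gradient trajectory [10]. By Borel's lemma there is a smooth compactly supported $F(y,t)$, even in $t$, whose Taylor series at $t=0$ is

$$\sum_{j\ge0}(-1)^jt^{2j}\Delta^jf(y)/(2j)!.$$

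Then $\Delta F$ vanishes to infinite order on $t=0$. Put $h=F+a(t^2-z^2)$, with $a$ so large that $t\,\partial_th\ge t^2$.

Let $\varphi_s$ be the flow of the $(y,t)$ components of $\nabla h$. For $s\le0$ it contracts $|t|$ by a factor at most $e^s$. Its derivatives of order $j$ grow at most like $e^{C_j|s|}$. Consequently

$$q=-\int_{-\infty}^0(\Delta F)\circ\varphi_s\,ds$$

converges locally uniformly together with all its derivatives. It satisfies $\nabla h\cdot\nabla q=-\Delta F=-\Delta h$. Thus $\gamma=e^q$ gives $\nabla\cdot(\gamma\nabla h)=0$. The plane $t=z=0$ is invariant, and the flow on it is the gradient flow of $f$. ∎

The same construction works with one variable $y$ and $f(y)=e^{-1/y^2}\sin(1/y)$ near zero. It gives a solution in $\mathbb R^3$ with critical points tending to the origin at which $h\neq h(0)$. No inequality $|\nabla h|\ge c|h-h(0)|^\theta$ holds near the origin for this solution. This is why Proposition-2 is stated in integrated form.

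## 8. Conclusions

Up to dimension three, a linear elliptic equation with smooth coefficients and no zeroth-order term can replace analyticity in Łojasiewicz's convergence theorem. The resulting length bound is uniform over solutions with a given doubling index. Three is the largest dimension in which either statement holds. For the Dirichlet HPF in cluttered workspaces, the worst-case path length is linear in the shortest path in the plane, bounded by the surrounding free volume in space, and unbounded in higher dimensions. The upper bounds pass to every robot that keeps its motion aligned with the field.

Some questions are left open. For three-dimensional cluttered workspaces of unrestricted height, the worst-case exponent of $\ell$ is shown only to lie between 2 and 3. The exponent in $CN^5$ is not claimed to be optimal. The global bounds concern the Dirichlet field; for the Neumann field only the interior results of Section 5 apply. Finally, Proposition-4 bounds the distance traveled and does not assert that an arbitrary steering law reaches the target.
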